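# Sharp Thresholds for the Convergence of Iterates under Modified Line Search Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi, Kendricks, Xu and Tang enlarged the sets of steps accepted by the Armijo, Goldstein and Wolfe rules and proved that the gradients still tend to zero. We determine when the iterates converge. We assume a compact level set, a Łojasiewicz exponent $\theta<1$, a $\nu$-Hölder gradient, and linear models that overestimate the objective by at most a multiple of the distance to the power $1+\mu$, where $0<\nu\le\mu\le1$. The classical rules give a path of finite length for every $\theta$. For the modified rules with an angle condition of constant $c<1$, convergence is guaranteed exactly when $\theta<\nu$, even among convex functions. For steepest descent directions, convergence is guaranteed exactly when $\theta<\mu$, and finite length exactly when $\theta<\mu(1+\nu)/(1+\mu)$. Each threshold below 1 is attained by a counterexample in at most three variables.

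**Keywords:** Line Search Method; Łojasiewicz Inequality; Hölder Gradient; Convergence of Iterates; Counterexample

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. A line search method for minimizing $f$ produces points

$$x_{k+1}=x_k+p_k,\qquad p_k=\alpha_kd_k,\quad \alpha_k>0. \tag{1}$$

Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $\ell_k=\|p_k\|$. We consider infinite sequences in which $g_k$ and $d_k$ are nonzero and satisfy the angle condition

$$-g_k^Td_k\ge c\,\|g_k\|\,\|d_k\| \tag{2}$$

for some $c\in(0,1]$. A sequence has *finite length* if $\sum\ell_k<\infty$.

The Armijo, Goldstein and Wolfe rules all demand

$$f_k-f_{k+1}\ge-\sigma g_k^Tp_k. \tag{3}$$

Shi, Kendricks, Xu and Tang [1] asked whether more steps can be accepted. They replaced (3) by the case $r=1$ of

$$f_k-f_{k+1}\ge\sigma\min\left\{\tfrac12\ell_k^{1+r},\,-g_k^Tp_k\right\}. \tag{4}$$

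They proved that $g_k\to0$ if $f$ is bounded below and $g$ is uniformly continuous. We allow $r\ge1$ in order to see whether the rule can be relaxed further.

Condition (3) has a second benefit. By the argument of Absil, Mahony and Andrews [2], conditions (2) and (3) and a Łojasiewicz inequality give every bounded sequence finite length. No modulus of continuity of $g$ is needed. It is natural to ask how much of this survives under (4).

Earlier results cover parts of the question. Attouch, Bolte and Svaiter [3] prove convergence under a decrease of order $\ell_k^2$, but they also require $\|g_{k+1}\|=O(\ell_k)$; see also [4]. A line search need not provide this bound when $g$ is only Hölder continuous. The method of [5] handles Hölder gradients with a different decrease test. For convex functions with a minimizer and $d_k=-g_k$, backtracking with a quadratic test is known to converge [6]. Known failures include exact line search on a smooth convex function [7] and several methods on nonsmooth functions [8-10].

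In this paper, we find the exact conditions. Let $\theta$ be the Łojasiewicz exponent, $\nu$ the Hölder exponent of $g$, and $\mu\in[\nu,1]$ the one-sided exponent in (A3) below. Convex and weakly convex functions have $\mu=1$. For $r=1$ and a compact level set, the answer is given in **Table 1**.

**Table 1. Necessary and sufficient conditions for a guarantee over all functions and runs.**

| Directions | Iterates converge | Length is finite |
|---|---|---|
| Any satisfying (2), for a fixed $c<1$ | $\theta<\nu$ | $\theta<\nu$ |
| $d_k=-g_k$ | $\theta<\mu$ | $\theta<\dfrac{\mu(1+\nu)}{1+\mu}$ |

Sufficiency in the first row is a routine variant of [2]. The contributions are sufficiency in the second row and the examples that prove every entry sharp. Our positive proof compares the iterates with a nearby better point, as is done for weakly convex problems in [11]. The examples use the familiar devices of a spiral [2] and of oscillation across a valley [9,10]. The last one adds a twisted valley in which the oscillation cancels the downhill drift.

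Section 2 gives the rules and assumptions. Section 3 proves convergence, and Section 4 gives a rate. Section 5 contains the examples.

## 2. Modified Line Search Rules

Fix $\sigma\in(0,\frac12)$, $\beta\in(0,1)$ and $\gamma\in(\sigma,1)$. For $r=1$, the following are the algorithms of [1].

**Algorithm (NA).** Take $L_k\in[m_0,M_0]$ with $m_0>0$, and let $s_k=-g_k^Td_k/(L_k\|d_k\|^2)$. The step size is the first of $s_k,\beta s_k,\beta^2s_k,\dots$ that passes (4).

**Algorithm (NG).** The step satisfies (4) and

$$f_k-f_{k+1}\le-(1-\sigma)g_k^Tp_k. \tag{5}$$

**Algorithm (NW).** The step satisfies (4) and

$$g_{k+1}^Tp_k\ge\gamma g_k^Tp_k. \tag{6}$$

We use the following assumptions, in which $0<\nu\le\mu\le1$ and $0<\theta<1$.

**(A1)** The set $\Omega=\{x:f(x)\le f_0\}$ is compact, and $B$ is a bounded open convex set containing it.

**(A2)** $\|g(x)-g(x')\|\le L\|x-x'\|^\nu$ for $x,x'\in B$.

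**(A3)** $f(x')\ge f(x)+g(x)^T(x'-x)-M\|x'-x\|^{1+\mu}$ for $x,x'\in B$.

Under (A1) and (4), $f_k$ decreases strictly to a limit $\bar f$. Put $E_k=f_k-\bar f>0$.

**(A4)** There are $\kappa>0$ and $\epsilon_0\in(0,1]$ such that $\|g(x)\|\ge\kappa(f(x)-\bar f)^\theta$ whenever $x\in\Omega$ and $0<f(x)-\bar f\le\epsilon_0$.

Assumption (A2) implies (A3) with $\mu=\nu$, and (A4) remains true when $\theta$ is increased. Under (A1), analytic functions and $C^1$ semialgebraic functions satisfy (A4) for some $\theta$ [12].

Below, $C$ denotes a positive constant that does not depend on the iteration and may change from line to line. We write $u\asymp v$ if $v/C\le u\le Cv$.

**Lemma 2.1** Assume (A1) and (4). If $0<\lambda<1$ and $k_0<k_1<\cdots$, then $\sum_l(E_{k_l}-E_{k_{l+1}})E_{k_l}^{-\lambda}<\infty$.

**Proof.** The sum is at most $\int_0^{E_0}u^{-\lambda}du$. ∎

**Lemma 2.2** Assume (A1), (A2), (A4), (2) and (4). Put

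$$\eta_k=\kappa E_k^\theta,\qquad \tau=\tfrac12\min\{\sigma,1-\gamma\},\qquad \delta_k=(\tau c\eta_k/L)^{1/\nu}.$$

For large $k$, every trial step $p=\alpha d_k$ with $\alpha>0$ and $\|p\|\le\delta_k$ satisfies (3) and violates both (5) and (6).

**Proof.** For large $k$ we have $\|g_k\|\ge\eta_k$, and the segment from $x_k$ to $x_k+p$ lies in $B$. For $0\le u\le1$,

$$|(g(x_k+up)-g_k)^Tp|\le L\delta_k^\nu\|p\|\le\tau|g_k^Tp|.$$

Hence $g(x_k+p)^Tp\le(1-\tau)g_k^Tp$ and $f_k-f(x_k+p)\ge(1-\tau)|g_k^Tp|$. The claims follow because $1-\tau$ exceeds $\sigma$, $1-\sigma$ and $\gamma$. ∎

## 3. Global Convergence of the Iterates

**Theorem 3.1** Assume (A1), (A2), (A4), (2) and (4). If $r\theta<\nu$, then $\{x_k\}$ has finite length.

**Proof.** Let $k$ be large. Use Lemma 2.2 if $\ell_k\le\delta_k$, and use (4) otherwise. In both cases,

$$E_k-E_{k+1}\ge\sigma\ell_k\min\{\tfrac12\delta_k^r,\,c\eta_k\}\ge C^{-1}\ell_kE_k^{r\theta/\nu}. \tag{7}$$

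Now apply Lemma 2.1. ∎

For steepest descent, we obtain more by estimating blocks of steps.

**Theorem 3.2** Assume (A1), (A3) and (A4). Let $d_k=-g_k$, and let (4) hold with $r=1$.

(a) If $\theta<\mu$, then $\{x_k\}$ converges.

(b) If (A2) also holds and $\theta<\mu(1+\nu)/(1+\mu)$, then $\{x_k\}$ has finite length.

**Proof.** Both thresholds exceed $\mu/(1+\mu)$. By increasing $\theta$ if necessary, we may assume $\theta>\mu/(1+\mu)$.

Choose $\epsilon\in(0,1]$ with $M\epsilon^\mu\le1/32$. For a large index $i$, put

$$\eta=\kappa(E_i/2)^\theta,\qquad D=\epsilon\eta^{1/\mu}.$$

Then the ball of radius $3D$ about $x_i$ lies in $B$, and

$$D\le\eta\le 1,\qquad \eta D\le E_i/2,\qquad MD^\mu\le\eta/32. \tag{8}$$

By (A4), $\|g(x)\|\ge\eta$ whenever $E_i/2\le f(x)-\bar f\le E_i$.

*A comparison point.* Let $z$ minimize $f(x)+\frac\eta2\|x-x_i\|$ subject to $\|x-x_i\|\le D$. We claim that

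$$f(z)\le f_i-\eta D/2. \tag{9}$$

This is immediate if $\|z-x_i\|=D$. Otherwise $\|g(z)\|\le\eta/2$ and $f(z)\le f_i$. Then $f(z)<\bar f+E_i/2$, and (9) follows from (8).

*A block of steps.* Let $j>i$ be the first index with $\|x_j-x_i\|>D$ or $f_i-f_j>\eta D/8$. It exists because $f_i-f_k\to E_i$. For $i\le k<j$ we have $\|g_k\|\ge\eta$. Define

$$\Delta=f_i-f_j,\quad I=\{k:i\le k<j,\ \ell_k\le2D\},\quad A=\sum_{k\in I}\alpha_k,\quad Q=\sum_{k\in I}\ell_k^2.$$

Only the last index $j-1$ can be missing from $I$. By (4) and $D\le\eta$,

$$Q\le2\Delta/\sigma,\qquad\text{and}\qquad \Delta\ge\sigma D\ell_{j-1}\ \text{ if } j-1\notin I. \tag{10}$$

For $i\le k<j$, (A3), (8) and (9) give

$$g_k^T(x_k-z)\ge f_k-f(z)-M(2D)^{1+\mu}\ge\tfrac14\eta D, \tag{11}$$

$$g_k^T(x_i-x_k)\le f_i-f_k+MD^{1+\mu}\le\tfrac5{32}\eta D. \tag{12}$$

By (11), $\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\frac12\alpha_k\eta D+\ell_k^2$. Summing over $I$ yields

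$$A\eta D\le2(D^2+Q). \tag{13}$$

We next show that

$$\Delta\ge\sigma D^2/9. \tag{14}$$

If $j-1\notin I$, this follows from (10). If $\Delta>\eta D/8$, it follows from (8). In the remaining case $\|x_j-x_i\|>D$. Expanding $\|x_{k+1}-x_i\|^2$ and using (12) and (13), we get

$$D^2<\sum_{k\in I}\left(2\alpha_kg_k^T(x_i-x_k)+\ell_k^2\right)\le\tfrac58(D^2+Q)+Q.$$

Thus $Q\ge3D^2/13$, and (10) proves (14).

*Part (a).* By (10) and (14),

$$\max_{i\le k\le j}\|x_k-x_i\|\le3D+\frac{\Delta}{\sigma D}\le\frac{28\Delta}{\sigma D}\le C(E_i-E_j)E_i^{-\theta/\mu}.$$

Start the next block at $j$, and continue in this way. By Lemma 2.1 these bounds have a finite sum, so $\{x_k\}$ is a Cauchy sequence.

*Part (b).* If $k\in I$ and $2L\ell_k^\nu\le\|g_k\|$, then (A2) gives $f_k-f_{k+1}\ge\eta\ell_k/2$. These steps, together with a possible last step outside $I$, have total length at most $C\Delta/D$.

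Every other step satisfies $\ell_k^{1-\nu}\le2L\alpha_k$, because $\ell_k=\alpha_k\|g_k\|$. Put $h=(\eta D)^{1/(1+\nu)}$. For all $\ell>0$ we have $\ell\le h^\nu\ell^{1-\nu}+\ell^2/h$. By (10), (13) and (14), these steps have total length at most

$$2Lh^\nu A+Q/h\le C\Delta/h.$$

Since $\eta=(D/\epsilon)^\mu\le CD^\nu$, we have $h\le CD$. Therefore

$$\sum_{k=i}^{j-1}\ell_k\le\frac{C\Delta}h\le C(E_i-E_j)\,E_i^{-\frac{\theta(1+\mu)}{\mu(1+\nu)}},$$

and Lemma 2.1 completes the proof. ∎

## 4. Convergence Rate

**Theorem 4.1** Assume (A1), (A2), (A4), (2) and $(1+r)\theta>\nu$. Then each of the three algorithms satisfies

$$E_k=O\left(k^{-\nu/((1+r)\theta-\nu)}\right). \tag{15}$$

**Proof.** Let $k$ be large. Lemma 2.2 gives $\ell_k>\delta_k$ for (NG) and (NW), and $\ell_k\ge\min\{\beta\delta_k,c\eta_k/M_0\}$ for (NA). Thus $\ell_k\ge C^{-1}E_k^{\theta/\nu}$.

By (7), $E_k-E_{k+1}\ge C^{-1}E_k^q$ with $q=(1+r)\theta/\nu>1$. Hence $E_{k+1}^{1-q}-E_k^{1-q}\ge(q-1)/C$, which implies (15). ∎

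**Remark.** Under (3), the same proof works with $q=(1+\nu)\theta/\nu$. For $\theta=\frac12$ and $\nu<1$, the classical rules therefore give $O(k^{-2\nu/(1-\nu)})$, whereas the rules of [1] give $O(k^{-\nu/(1-\nu)})$. Theorems 5.1 and 5.2 show that this halving of the exponent does occur.

## 5. Examples

The parameters $\sigma,\beta,\gamma$ are arbitrary unless stated otherwise. A *common run* is a sequence that is a run of (NG), a run of (NW), and a run of (NA) for some $L_k$ bounded above and away from zero. We write

$$H(y)=\frac{|y|^{1+\nu}}{1+\nu}.$$

In every example $\bar f=0$. Terms $o(1)$ tend to zero with the function value, so they are uniformly small when $f_0$ is small.

### 5.1. A convex function with a circle of cluster points

**Theorem 5.1** Let $r\ge1$, $r>\nu$, $\nu/(1+\nu)\le\theta<1$ and $0<c<1$. Put $a=1/(1-\theta)$ and

$$F(w,y)=\frac1a\max\{\|w\|-1,0\}^a+H(y),\qquad (w,y)\in R^2\times R.$$

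This convex function satisfies (A1)-(A4). It has a common run satisfying (2) with

$$E_k\asymp k^{-\nu/((1+r)\theta-\nu)}. \tag{16}$$

If $r\theta\ge\nu$, every point of the circle $\{\|w\|=1,\ y=0\}$ is a cluster point of this run.

**Proof.** Coercivity gives (A1), convexity gives (A3), and $a-1\ge\nu$ gives (A2). Let $t=\max\{\|w\|-1,0\}$. For $|y|\le1$ we have $F^\theta\le t^{a-1}+|y|^\nu\le2\|\nabla F\|$, which gives (A4).

Fix $K\ge1$ and let $Y(t)=(Kt^{a-1})^{1/\nu}$. Note that $Y(t)\le K^{1/\nu}t$ on $[0,1]$. With $Y_k=Y(t_k)$ and $\varphi_0=0$, define

$$x_k=\big((1+t_k)(\cos\varphi_k,\sin\varphi_k),\ (-1)^kY_k\big),\qquad \varphi_{k+1}=\varphi_k+Y_k/K.$$

Take $t_0>0$ small, and choose $t_{k+1}$ so that

$$F(x_k)-F(x_{k+1})=\tfrac\sigma2\ell_k^{1+r}. \tag{17}$$

To see that this is possible, let $t_k-t_{k+1}$ vary from $0$ to $\frac12K^{-1/\nu}Y_k\le t_k/2$. Throughout this range $\ell_k\asymp Y_k$, and the left side of (17) is comparable to $Y_k^\nu(t_k-t_{k+1})$. Since $r>\nu$, the intermediate value theorem gives a solution, and

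$$t_k-t_{k+1}\asymp Y_k^{1+r-\nu}=o(Y_k). \tag{18}$$

In particular $t_k\to0$ and $t_{k+1}/t_k=1+o(1)$.

Use the orthonormal frame at $x_k$ formed by the radial direction, the angular direction and $(-1)^k$ times the $y$ direction. In this frame,

$$g_k=Y_k^\nu(K^{-1},0,1),\qquad p_k=Y_k\big((0,K^{-1},-2)+o(1)\big). \tag{19}$$

Take $d_k=p_k$. Then (2) holds if we first choose $K$ large and then $t_0$ small. Both $-g_k^Tp_k$ and $g_{k+1}^Tp_k$ equal $(2+o(1))Y_k^{1+\nu}$, while $\ell_k^{1+r}=o(Y_k^{1+\nu})$. So (4) holds with equality, and (5) and (6) hold.

By (19), $-g_k^Tp_k/\ell_k^2\ge1/3$. We can therefore choose $L_k\in[\beta/3,1/3]$ so that $p_k$ is one of the trial steps of (NA). For $\lambda>1$, convexity gives

$$F(x_k)-F(x_k+\lambda p_k)\le\lambda\tfrac\sigma2\ell_k^{1+r}. \tag{20}$$

This is less than the decrease that (4) requires of $\lambda p_k$. Hence all longer trial steps are rejected.

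Finally, $E_k\asymp t_k^a$ and $Y_k\asymp E_k^{\theta/\nu}$. Thus (17) gives $E_k-E_{k+1}\asymp E_k^q$ with $q=(1+r)\theta/\nu>1$. It follows that $E_{k+1}^{1-q}-E_k^{1-q}\asymp1$, which proves (16). Consequently

$$Y_k\asymp k^{-\theta/((1+r)\theta-\nu)}.$$

If $r\theta\ge\nu$, then $\sum Y_k=\infty$. So $\varphi_k\to\infty$ with increments tending to zero, which proves the last claim. ∎

**Remark.** Let $\nu=1$. For $r=1$, Theorem 3.1 covers every $\theta<1$. For any $r>1$, a rational $\theta\in[\max\{\frac12,\frac1r\},1)$ gives a divergent run on a convex semialgebraic function with locally Lipschitz gradient. In this sense, the exponent chosen in [1] is the largest possible in (4).

### 5.2. Divergence of steepest descent

**Theorem 5.2** Let $r=1$, $\nu<1$ and $\nu/(1+\nu)\le\theta<1$. Prescribe any sequence $L_k\in[m_0,M_0]$. There are a function $f$ on $R^3$ and a starting point, satisfying (A1)-(A4) with $\mu=\nu$, for which Algorithm (NA) with $d_k=-g_k$ produces a common run obeying (16). If $\theta\ge\nu$, this run has a circle of cluster points.

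**Proof.** Take $F$ and $\{x_k\}$ from the preceding construction with $K=1$. Then $Y_k=t_k^b\le t_k$, where $b=(a-1)/\nu\ge1$. We deform $F$ near each $x_k$ so that $p_k$ becomes a gradient step.

*Separation.* We claim that $\|x_j-x_k\|\ge Y_k/C$ for $j>k$. If $\varphi_j-\varphi_k\le\pi$, this follows from $\varphi_j-\varphi_k\ge Y_k$. If $t_j\le t_k/2$, it follows from $t_k\ge Y_k$. Otherwise (18) gives

$$t_k-t_j\ge C^{-1}Y_j^{1-\nu}(\varphi_j-\varphi_k)\ge Y_k/C.$$

Choose $\epsilon>0$ so small that the open balls $B_k$ with centers $x_k$ and radii $\epsilon Y_k$ are disjoint and

$$(1-\epsilon)^b>\beta(1+\epsilon). \tag{21}$$

*The deformation.* The ratio $\ell_k/\|\nabla F(x_k)\|\asymp Y_k^{1-\nu}$ is below $\min\{1,1/M_0\}$ if $t_0$ is small. Let $\alpha_k$ be the largest number of the form $\beta^j/L_k$ that does not exceed this ratio. The vector $-p_k/\alpha_k$ is obtained from $\nabla F(x_k)$ by a rotation and a scaling by a factor in $[1,1/\beta]$. So there are uniformly bounded matrices $A_k$ with

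$$\exp(A_k)^T\nabla F(x_k)=-p_k/\alpha_k.$$

Let $\zeta$ be smooth, compactly supported in the open unit ball, and equal to 1 near $0$. Let $\Psi_k$ be the time-one flow of the field $u\mapsto\zeta(u)A_ku$. Its first two derivatives and the inverse of its Jacobian are bounded uniformly in $k$. Define

$$\Phi(x)=x_k+\epsilon Y_k\Psi_k\Big(\frac{x-x_k}{\epsilon Y_k}\Big)\quad\text{on }B_k,$$

and $\Phi(x)=x$ elsewhere. Put $f=F\circ\Phi$. Then $\Phi(B_k)=B_k$, $f(x_k)=F(x_k)$ and $g_k=-p_k/\alpha_k$.

*The assumptions.* On $B_k$ we have $\|\nabla F\|\le CY_k^\nu$, $\|\Phi'\|\le C$ and $\|\Phi''\|\le C/Y_k$. Therefore $f-F$ is a sum of functions with disjoint supports, whose gradients are uniformly $\nu$-Hölder and of size $O(Y_k^\nu)$. The sum converges in $C^1$. At most two terms are nonzero at any given pair of points, so (A2) holds, and with it (A3).

The function $f$ is coercive. Assumption (A4) passes from $F$ to $f$ because $\|\nabla f(x)\|\ge C^{-1}\|\nabla F(\Phi(x))\|$.

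*The line searches.* We have $-g_k^Tp_k=\ell_k^2/\alpha_k\ge\ell_k^2$, so (17) gives (4) and (5). By (19), $p_{k+1}^Tp_k=(-3+o(1))Y_k^2<0$, which gives (6).

Consider a longer trial point $x'=x_k+\lambda p_k$, where $\lambda\ge1/\beta$. If it lies in none of the balls, it is rejected by (20).

Suppose that $x'\in B_j$. Its last coordinate has modulus $\lambda(Y_k+Y_{k+1})-Y_k\ge Y_k/\beta$, so $\beta(1+\epsilon)Y_j\ge Y_k$. By (21), every point of $B_j$ has

$$|y|\ge(1-\epsilon)Y_j>Y_k,\qquad t^b\ge(1-\epsilon)^bY_j>t_k^b.$$

Hence $f(x')>f_k$, and $x'$ is again rejected. ∎

### 5.3. Infinite length on a convex function in the plane

Gradient curves of a convex function with a minimizer have finite length [13]. Steepest descent under (4) can lose this property on a very simple function.

**Theorem 5.3** Let $r=1$, $\nu<1$, $a=2/(1-\nu)$ and $f(t,y)=|t|^a/a+H(y)$ on $R^2$. This convex function satisfies (A1)-(A4) with $\mu=1$ and $\theta=(1+\nu)/2$. Let $d_k=-g_k$.

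(a) There is a common run of infinite length.

(b) If $2\beta-1\ge\beta^{1/(1-\nu)}$, then Algorithm (NA) with $L_k\equiv1$ has infinite length from every $(t_0,y_0)$ sufficiently close to the origin with $t_0y_0\ne0$.

**Proof.** The assumptions are checked as for $F$. By symmetry take $t_0>0$. Work in a level set so small that $(a-1)t^{a-2}\le1$ and $m(y):=2|y|^{1-\nu}<1$. A step size $\alpha\in(0,1]$ gives

$$t^+=t(1-\alpha t^{a-2})\in(0,t),\qquad |y^+|=\big|\alpha|y|^\nu-|y|\big|.$$

The term $t^a/a$ decreases by at least $\frac12\alpha t^{2a-2}$, and $2a-2=a(1+\nu)$. Hence $\alpha$ passes (4) whenever

$$H(y)-H(y^+)+\tfrac14\alpha t^{a(1+\nu)}\ge\tfrac14\alpha^2|y|^{2\nu}. \tag{22}$$

This has two consequences.

(i) If $|y|\le t^a/2$, every $\alpha\le m(y)$ passes. Indeed $|y^+|\le|y|$, and the right side of (22) is at most $\frac12\alpha|y|^{1+\nu}$.

(ii) Fix $\lambda\in(\frac12,1)$. In a small enough level set, every $\alpha\le\lambda m(y)$ passes. Indeed, convexity gives $H(y)-H(y^+)\ge\alpha|y|^{2\nu}/C$ for such $\alpha$.

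It suffices to establish

$$|y_k|\ge t_k^a/C,\qquad \alpha_k\ge m(y_k)/2. \tag{23}$$

These bounds force $t_k\to0$, so $\sum(1-t_{k+1}/t_k)=\infty$. Since $a\nu=a-2$, they also give $\ell_k\ge\alpha_k|y_k|^\nu\ge C^{-1}(1-t_{k+1}/t_k)$.

*Part (a).* Start with $y_0=t_0^a$, and take the largest $\alpha_k\le1$ that passes (4). By (i), $|y_{k+1}|\ge|y_k|$ when $|y_k|\le t_k^a/2$. By (ii) with $\lambda=\frac34$, we always have $|y_{k+1}|\ge|y_k|/2$. Thus $|y_k|\ge t_k^a/4$, and (23) holds.

The step size 1 would increase $f$. It lowers $t^a/a$ by at most $(4|y|)^{1+\nu}$, whereas $H(y^+)\asymp|y|^{\nu(1+\nu)}$. So $\alpha_k<1$ and (4) holds with equality. This gives (5). It also gives (6), because $g_{k+1}^Tp_k\ge f_{k+1}-f_k$ by convexity. A suitable $L_k\in[1,1/\beta]$ makes $\alpha_k$ the output of (NA).

*Part (b).* The hypothesis implies $\beta>\frac12$. Choose $\lambda$ in (ii) with $\beta\lambda>\frac12$. Then

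$$\alpha_k\ge\beta\lambda\, m(y_k),\qquad |y_{k+1}|\ge(2\beta\lambda-1)|y_k|. \tag{24}$$

Define $u_j>0$ by $m(u_j)=\beta^j$, and let $v_k$ be the largest $u_j$ not exceeding $|y_k|$.

Suppose that $|y_k|\le t_k^a/2$ and $v_k=u_j$. By (i), $\alpha_k\ge\beta^j$, so $|y_{k+1}|\ge\beta^j|y_k|^\nu-|y_k|$. The concave function $u\mapsto\beta^ju^\nu-u$ equals $u_j$ at $u_j$, and equals $(2\beta-1)u_{j-1}\ge u_j$ at $u_{j-1}$. Hence $v_{k+1}\ge v_k$.

If instead $|y_k|>t_k^a/2$, then (24) gives $v_{k+1}\ge t_k^a/C$. Since $t_k$ decreases, $v_k/t_k^a$ stays bounded away from zero. This proves (23). ∎

**Remark.** With the value $\beta=0.87$ used in [1], part (b) applies to $f=\frac16t^6+\frac35|y|^{5/3}$.

### 5.4. A twisted valley

It remains to attain the length threshold for $\nu<\mu<1$. In the next example the iterates move around a triangle in the cross-section of a valley. The cross-section rotates along the valley. At the iterates, this rotation cancels the slope of the valley to leading order.

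**Theorem 5.4** Let $r=1$, $0<\nu<\mu<1$ and $\theta=\mu(1+\nu)/(1+\mu)$. There is a function on $R^3$ satisfying (A1)-(A4) that has a common run of infinite length with $d_k=-g_k$.

**Proof.** Identify $R^3$ with $R\times\mathbb C$. Let $\langle\cdot,\cdot\rangle$ be the real inner product on $\mathbb C$, and let $\xi=\exp(2\pi i/3)$. Put $a=1/(1-\theta)=(1+\mu)/(1-\mu\nu)$. For $0<t\le1$, write $z=t^a$ and $D=tz^\nu$. Direct calculation gives

$$z^{1+\nu}=D^{1+\mu},\qquad z\le D\le t,\qquad 2/a>1-\nu,\qquad \theta>\nu. \tag{25}$$

*Step 1. The cross-section.* Let $\widetilde{\max}$ be the convolution of the maximum of four variables with a product of four copies of an even smooth density supported in $[-\frac1{10},\frac1{10}]$. It is smooth, convex, symmetric and nondecreasing in each variable. It equals the maximum when one argument exceeds all others by $\frac15$.

Put $l(u)=1+\langle\frac52-\sqrt3\,i,\ u-1\rangle$ and

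$$h(u)=\tfrac12H(u)+\widetilde{\max}\big(\tfrac12H(u),\,l(u),\,l(\xi u),\,l(\xi^2u)\big).$$

We have $l(0)=-\frac32$, $l(1)=1$, $l(\xi)<0$ and $l(\xi^2)<0$. Hence $h=H$ near $0$ and outside a bounded set, and $\nabla h(1)=2(1-\xi)$. Also $h(\xi u)=h(u)$. Away from $0$, the function $h$ is smooth and $\nabla^2h\succeq\frac12\nabla^2H\succ0$.

Choose smooth functions $b_1,b_2$ that are invariant under $u\mapsto\xi u$ and compactly supported in $\mathbb C\setminus\{0\}$, with $b_1(1)=b_2(1)=0$, $\nabla b_1(1)=1$ and $\nabla b_2(1)=i$. For $\epsilon\in\mathbb C$, let

$$h_\epsilon=h+(\operatorname{Re}\epsilon)b_1+(\operatorname{Im}\epsilon)b_2.$$

The difference $h_\epsilon-H$ is supported in a fixed compact annulus $S_0$. For small $\epsilon$, the Hessian of $h_\epsilon$ is uniformly positive definite on $S_0$, so $h_\epsilon$ is convex. Since $h_\epsilon=H$ near $0$, convexity also bounds $|\nabla h_\epsilon|$ away from zero on $S_0$.

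*Step 2. The function and its orbit.* For small $z>0$, define

$$Y(z)=z\exp\Big(\frac{i\,z^{-\nu}}{\sqrt3\,\nu}\Big),\qquad \Gamma(z)=(z^{1/a},Y(z)),\qquad V(z)=z+h(1)z^{1+\nu}.$$

With $z^+=z-z^2$, define

$$p(z)=\big((z^+)^{1/a},\,\xi Y(z^+)\big)-\Gamma(z),\qquad \rho(z)=\frac{Y(z^+)}{Y(z)},\qquad \alpha(z)=-\frac{p(z)^T\Gamma'(z)}{V'(z)}.$$

We have $\rho=1+O(z^{1-\nu})$ and $Y'=Yz^{-1-\nu}(z^\nu-i/\sqrt3)$. Therefore, by (25),

$$\frac{\alpha V'}{z^{1-\nu}}=\Big\langle1-\xi\rho,\ z^\nu-\frac i{\sqrt3}\Big\rangle+z^{2/a-1+\nu}\,\frac{1-(1-z)^{1/a}}{az}=\frac12+o(1). \tag{26}$$

Set

$$\epsilon(z)=\frac{z^{1-\nu}(1-\xi\rho(z))}{\alpha(z)}-2(1-\xi).$$

By (26), $\epsilon$ is a real-analytic function of the four positive powers $z$, $z^\nu$, $z^{1-\nu}$ and $z^{2/a-1+\nu}$, and it vanishes when they all do. Thus $\epsilon$, $z\epsilon'$ and $z^2\epsilon''$ tend to zero.

Define $f(t,y)=|t|^a+H(y)+P(t,y)$, where $P=0$ for $t\le0$ and

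$$P(t,y)=z^{1+\nu}\,(h_{\epsilon(z)}-H)\big(y/Y(z)\big)\qquad\text{for }0<t\le t_*.$$

Here $t_*$ is small, and this formula is cut off smoothly to zero on $t_*\le t\le2t_*$. Since $|P|\le Cz^{1+\nu}$, we have $f\asymp|t|^a+H(y)$. Let $B$ be the open ball of radius $t_*$ about the origin. Then (A1) holds when $f_0$ is small.

For $0<t< t_*$ we have $f=z+z^{1+\nu}h_{\epsilon(z)}(y/Y)$. Hence $f(\Gamma(z))=V(z)$ and

$$\nabla_yf(\Gamma(z))=z^{\nu-1}Y\,\big(2(1-\xi)+\epsilon\big)=Y(1-\xi\rho)/\alpha.$$

This is the $y$ component of $-p/\alpha$. Moreover, $\nabla f(\Gamma)^T\Gamma'=V'=-p^T\Gamma'/\alpha$, and the first component of $\Gamma'$ is nonzero. It follows that $\nabla f(\Gamma(z))=-p(z)/\alpha(z)$.

The function $f$ is invariant under $y\mapsto\xi y$. So, for small $z_0>0$, the points

$$x_k=\big(z_k^{1/a},\ \xi^kY(z_k)\big),\qquad z_{k+1}=z_k-z_k^2,$$

satisfy $x_{k+1}=x_k-\alpha(z_k)g_k$. We have $\ell_k=(\sqrt3+o(1))z_k$ and $z_k\asymp1/k$. The length is therefore infinite.

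*Step 3. The assumptions.* For $t>0$, the function $P$ is supported in $S=\{y/Y\in S_0\}$, where $|y|\asymp z$. The first two $t$ derivatives of $\log Y$ are $O(D^{-1})$ and $O(D^{-2})$. The chain rule gives

$$|\partial_t^m\partial_y^jP|\le Cz^{1+\nu}D^{-m}z^{-j},\qquad m+j\le2. \tag{27}$$

As $z\le D$, we obtain $|P|\le C|y|^{1+\nu}$, $\|\nabla P\|\le C|y|^\nu$ and, for $y\neq0$, $\|\nabla^2P\|\le C|y|^{\nu-1}$. To prove (A2) for $P$, use the Hessian bound when $\|x-x'\|\le|y|/2$ and the gradient bound otherwise. The other two terms of $f$ satisfy (A2) because $a-1\ge\nu$.

Outside $S$, (A4) follows as for $F$. On $S\cap B$, we have $\|\nabla_yf\|\ge z^\nu/C$ and $f\le Cz$. So (A4) holds there because $\theta>\nu$.

For (A3), we prove the stronger inequality

$$f(x')\ge f(x)+g(x)^T(x'-x)-C|t'-t|^{1+\mu},\qquad x,x'\in B. \tag{28}$$

It suffices to prove this for $G=H+P$, which is convex in $y$. We may assume $T=\max\{t,t'\}>0$. Evaluate $z$ and $D$ at $T$.

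Suppose first that $|t'-t|>D$. By (25) and (27), $|P|\le CD^{1+\mu}$ and $|\partial_tP|\le CD^\mu$ wherever the first coordinate is at most $T$. Together with convexity in $y$, this gives (28).

Suppose next that $|t'-t|\le D$, and note that $D\le T/2$. On the part of $S$ with first coordinate in $[T-D,T]$, the Hessian form of $G$ at a vector $(u,v)\in R\times\mathbb C$ is at least

$$z^{1+\nu}\Big(\frac{|v|^2}{Cz^2}-\frac{C|u||v|}{Dz}-\frac{Cu^2}{D^2}\Big)\ge-C'D^{\mu-1}u^2.$$

Outside $S$, the function $G$ agrees locally with $H$. Thus $G+C'D^{\mu-1}t^2$ is convex on this strip. Since $D^{\mu-1}|t'-t|^2\le|t'-t|^{1+\mu}$, (28) follows.

*Step 4. The line searches.* Evaluate $t$, $z$ and $D$ at $x_k$. Up to factors $1+o(1)$,

$$f_k-f_{k+1}=z^2,\qquad \ell_k^2=3z^2,\qquad -g_k^Tp_k=6z^{1+\nu},\qquad g_{k+1}^Tp_k=3z^{1+\nu}.$$

Since $\sigma<\frac12$, conditions (4), (5) and (6) hold.

Choose $L_k\in[1,1/\beta]$ so that $\alpha(z_k)$ is a trial step size of (NA). The longer trial points are $x_k+\lambda p_k$ with $1/\beta\le\lambda\le3z^{\nu-1}$, and they lie in $B$. Their first coordinates differ from that of $x_{k+1}$ by at most $\lambda tz\le3D$. By (25),

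$$(\lambda tz)^{1+\mu}\le3\lambda tzD^\mu=3\lambda z^2.$$

Applying (28) at $x_{k+1}$ and using $\lambda-1\ge(1-\beta)\lambda$, we get

$$f(x_k+\lambda p_k)-f_k\ge\lambda\big(2(1-\beta)z^{1+\nu}-Cz^2\big)>0.$$

All longer trial steps are therefore rejected. ∎

**Corollary 5.1** Let $r=1$ and $n\ge3$. For each of (NA), (NG) and (NW), a property in Table 1 holds for all functions satisfying (A1)-(A4) and all runs with the stated directions if and only if the corresponding inequality holds. For (NA), the runs range over all sequences $L_k$ bounded above and away from zero.

**Proof.** Theorems 3.1 and 3.2 give sufficiency. Since (A4) persists when $\theta$ increases, necessity only requires an example at each threshold below 1.

Theorem 5.1 with $\theta=\nu$ settles the first row for every $\mu$. Theorem 5.2, with both $\nu$ and $\theta$ replaced by $\mu$, settles convergence in the second row. For length in the second row, use Theorem 5.2 if $\mu=\nu$, Theorem 5.4 if $\nu<\mu<1$, and Theorem 5.3 if $\mu=1$.

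To reach dimension $n$, add the squares of the extra variables to $f$ and start those variables at zero. ∎

## 6. Conclusions

On a compact level set with a Łojasiewicz inequality, the rules of [1] keep the finite length property of the classical rules when the gradient is Lipschitz continuous. No larger exponent in (4) does so for general directions. For Hölder gradients, Table 1 gives the exact range in which convergence and finite length survive. For steepest descent, convergence is decided by $\theta$ and the one-sided exponent $\mu$ alone. Allowing any fixed positive angle between $d_k$ and $-g_k$ lowers that threshold to $\nu$, even for convex functions.

These are worst-case statements. Theorems 5.1, 5.3(a) and 5.4 choose the numbers $L_k$, Theorem 5.2 allows any prescribed admissible sequence, and Theorem 5.3(b) uses $L_k\equiv1$ and an open set of starting points. We have not determined whether the thresholds improve for the unbounded secant estimates of $L_k$ used in the experiments of [1].
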